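# THE MESSAGE COST OF HIDING TAXONOMY SIZES WITH SHUFFLED, MASS-PRESERVING COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In FedLENS, clients with private taxonomies upload shuffled prototype/count pairs. The upload is invariant under renaming words, but its counts can reveal how many words exist and how large they are. We determine the cost of closing this leak within the same format: each word independently splits its size into positive integers, and all pieces are pooled in one shuffled round. Suppose sizes lie in $[n,N]$, with $R=N/n\ge2$, and inputs of equal total must give pools within total variation $\delta\le1/2$. If the number of words is hidden, $\Theta(R\min\{n,\log(n/\delta)\})$ messages per word are necessary and sufficient. If the number $M\ge2$ of words is public and $\delta\le1/(64\log R)$, the optimum is $\Theta(R\min\{n,1+\log(1/\delta)/\log M\}+\log n/\log M)$. Modular split-and-mix needs only logarithmically many messages, so the positive format can be exponentially more expensive. The central lower bound is a rank argument showing that strong security forces most mass into small pieces. Our constructions also protect the prototype vectors when groups are pure and embeddings are independent draws from entity-specific distributions.

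## 1 INTRODUCTION

FedLENS (Anonymous, 2027) trains a shared representation for clients whose label vocabularies cannot be compared. A client divides each private word into at most five groups and uploads a prototype and a count for each group. The server uses these counts as masses in a transport problem. They are therefore positive, and they sum to the size of the word.

Proposition 1 of that paper proves invariance under permutations of a vocabulary. Its authors note that sizes remain exposed. A natural repair is to use more groups and randomize their sizes until only the total can be inferred. This raises a quantitative question: *how many messages does it take to strengthen vocabulary invariance to size privacy?*

Without positivity, this is secure summation through a shuffler. Each of $M$ parties can send $O(1+\log(N/\delta)/\log M)$ random residues (Balle et al., 2020; Ghazi et al., 2020). Positivity changes the answer. A small word cannot send a large piece, and a large word must resemble a collection of small ones. We show that security also limits the typical piece to a small fraction of the *smallest* word. The imbalance $R$ and the security parameter consequently multiply.

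Our contributions, for independent one-round splitting with $R\ge2$, are: (1) the optimal order when the number of words is hidden, with leading term $\frac12R\log_2n$ when $\delta\to0$ and $\log(1/\delta)=o(\log n)$; (2) the optimal order when that number is public and $\delta\le1/(64\log R)$; (3) a proof that some restriction on $\delta$ is needed in (2), because for fixed $M$ and small fixed $\delta$ the cost grows as $R^{1-\Theta(\delta)}$; and (4) an extension to prototype vectors under purity and a common entity-conditional feature law.

## 2 RELATED WORK

**Private taxonomies.** FedProto exchanges class centroids with known identities (Tan et al., 2022). FedLENS removes the identities and names padding, secure aggregation and noise as possible further protections. It gives no size-hiding guarantee. Our lower bounds cover every replacement for its clustering rule that splits words independently and preserves their mass.

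**Summation through a shuffler.** Ishai et al. (2006) introduced split-and-mix. Balle et al. (2020) and Ghazi et al. (2020) obtained the bound quoted above, and the latter proved nearly matching lower bounds for modular summation. These are the closest earlier results. Our Lemma 1 adapts the component-counting argument of Balle et al., and its two-party case reflects the subset-sum hashing of Impagliazzo & Naor (1996). Lemma 7(i) is a counting argument of the kind used by Ghazi et al. The modular bounds are logarithmic in the input range and do not yield the factor $R$. Infinitely divisible noise is standard in differentially private shuffled summation (Ghazi et al., 2021), which has a different privacy goal.

**Positive splitting.** Mixing payments also requires positive amounts with a prescribed sum. Maurer et al. (2017) split CoinJoin outputs to create ambiguous subset sums. We know of no earlier tight statistical-security bound for positive splitting.

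## 3 PROBLEM FORMULATION

A *cell* is a set of examples that is split independently of the other cells. In FedLENS, a cell is a word. A cell may also be an entire client, which permits arbitrary coordination among that client's words. Cell sizes are integers in $[n,N]$, where $n\ge1$ and $R=N/n\ge2$. We write $\log$ for the base-two logarithm.

A *splitter* assigns to each size $a$ a distribution on multisets of positive integers with sum $a$. The elements are *pieces*. Its *cost* is the largest number of pieces it can output. The *pool* is the multiset union of the cells' outputs. A scheme is *$\delta$-hiding* if any two admissible inputs with equal totals give pools within total variation distance $\delta$. We consider two settings.

- **Hidden number of cells.** All cells use one splitter, and every finite sequence of sizes is admissible. The minimum cost is $k_\star$.
- **Public number of cells.** There are exactly $M\ge2$ cells, which may use different splitters. The minimum of their largest cost is $k_M$.

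Sending $a$ ones hides perfectly, so both costs are at most $N$.

Deleting vectors, sender identities or zero-count dummy messages cannot increase total variation. Our lower bounds therefore persist when the server sees these too. They also cover data-dependent clustering, since fixing a data distribution for each size turns it into a splitter.

## 4 LAYERED SPLITTING

### 4.1 Overview: hiding residues with positive pieces

Pieces of one public size reveal only their combined mass. The difficulty is the remainder of each cell modulo that size. We remove the remainder using modular shares and subtract their integer values from the cell's mass. Repeating this step in layers allows the final pieces to be large.

**Algorithm 1: Layered splitting**

*Require:* size $a$; public moduli $q_1,\dots,q_I$; share counts $z_1,\dots,z_I$.

1. Set $\rho=a$ and $u=1$.
2. For $i=1,\dots,I$:
   - Draw $x_1,\dots,x_{z_i}$ uniformly from $\{0,\dots,q_i-1\}$, conditioned on $\sum_lx_l\equiv\rho/u\pmod{q_i}$.
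   - Emit the nonzero numbers $ux_l$.
   - Set $\rho\leftarrow\rho-u\sum_lx_l$, and then $u\leftarrow uq_i$.
3. Emit $\rho/u$ pieces of size $u$.

After each layer, $u$ divides $\rho$. Layer $i$ consumes at most $z_iq_1\cdots q_i$ mass. Our parameters always keep $\rho\ge0$.

### 4.2 Hiding the number of cells

A fixed share count would reveal the number of cells. Poisson counts with mean proportional to $a$ add correctly, but occasionally overspend, and these failures accumulate over many cells. We use bounded substitutes whose error is uniform in the number of cells (Lemma 3).

### 4.3 Using the allowed error

When $M$ is public, a preliminary stage removes a Poisson number of large pieces at each dyadic scale (Lemma 4). It resembles the random cutouts of Mandelbrot (1972). Removing an expected fraction $\theta$ at every scale reduces the cost by a factor of order $R^\theta$, while the failure probability over all scales is only $O(\theta)$ per cell.

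## 5 RESULTS

### 5.1 Main results

Implied constants are absolute unless stated otherwise. Proofs are in Appendix A.

**Theorem 1 (Hidden number of cells).** *Let $R\ge2$ and $0<\delta\le1/2$.*

*(a) The optimal cost is*
$$k_\star=\Theta\big(R\min\{n,\log(n/\delta)\}\big).$$

*(b) If $n\to\infty$, $\delta\to0$ and $\log(1/\delta)=o(\log n)$, then, uniformly in $R$,*
$$k_\star=\big(\tfrac12+o(1)\big)R\log n.$$

*(c) If $\delta\le1/(64\log R)$, the lower bound in (a) holds even when hiding is required only among inputs with one or two cells.*

**Theorem 2 (Public number of cells).** *Let $R\ge2$, $M\ge2$ and $0<\delta\le1/64$. Put $\tau=1+\log(1/\delta)/\log M$. There are absolute constants $c,C>0$ such that*
$$c\Big(R^{1-24\delta}\min\{n,\tau\}+\frac{\log n}{\log M}\Big)\le k_M\le C\Big(R^{1-\delta/(32M)}\min\{n,\tau\}+\frac{\log n}{\log M}\Big).$$
*In particular, if $\delta\le1/(64\log R)$, then*
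$$k_M=\Theta\Big(R\min\{n,\tau\}+\frac{\log n}{\log M}\Big).$$

**Corollary 1 (Prototype vectors).** *Suppose every cell contains examples of just one of $K$ entities and has size in $[n,N]$. Suppose all embeddings are independent, with a fixed law for each entity. Divide each cell into groups using a splitter from Theorem 1, independently of the embeddings, and upload each group's prototype and count. Then any two federations with the same total for each entity produce pooled uploads within total variation $K\delta$.*

### 5.2 Which requirement causes the cost

Table 1: Messages per cell for $R\ge2$ and $\delta\le1/(64\log R)$.

| Messages | Number of cells | Cost |
|---|---|---|
| Modular residues (earlier work) | public | $O(\tau+\log N/\log M)$ |
| Signed integers with exact sum (Appendix A.2) | public | $O(\tau+\log N/\log M)$ |
| Positive integers with exact sum | public | $\Theta(R\min\{n,\tau\}+\log n/\log M)$ |
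| Positive integers with exact sum | hidden | $\Theta(R\min\{n,\log(n/\delta)\})$ |

The second row shows that mass conservation alone is inexpensive. With $n=1$, two cells and $\delta=1/(64\log N)$, adding positivity raises the cost from $O(\log N)$ to $\Theta(N)$. Hiding the number of cells then removes the divisor $\log M$ and multiplies the $\log n$ term by $R$.

There is also a direct consequence for FedLENS's budget of five messages per word. By Lemma 7(iii), if $R>5$, no splitter with that budget hides an unrestricted number of words for any $\delta<1$.

### 5.3 Scope and validity

The results concern one round, independent cell randomness and exact mass conservation. The constructions need a joint shuffler and a server that does not collude with clients. Protocols that use signed weights, shared secrets or added mass can avoid the lower bounds.

Corollary 1 assumes that clients can already separate their words into pure cells. It covers permutations, merges, missing entities and quantity skew. It does not cover feature-dependent splits or encoder updates. For fixed $\delta$ and growing $R$, the two exponent losses in Theorem 2 differ by a factor of order $M$, and we leave that gap open.

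## 6 CONCLUSION

Vocabulary invariance can be strengthened to size privacy without changing the meaning of the uploaded counts. For independent, mass-preserving splitting with a hidden number of words, the optimal cost is the size imbalance times $\min\{n,\log(n/\delta)\}$. A constant message budget therefore requires a different format or a weaker guarantee.

**AI Use Statement.** An AI system produced the results and text. The proofs have not been machine-checked.

## A DETAILED THEORY AND PROOFS

### A.1 Notation

Distance means total variation. The letters $c$ and $C$ denote positive absolute constants, and $k$ denotes the cost of a scheme. To prove $\delta$-hiding, we show that the pool is within $\delta/2$ of a reference law that depends on the input only through its total $T$.

### A.2 Mixing and composition

For $\kappa\ge4$, define
$$B(M,\kappa)=\max\left\{\binom{2\kappa-6}{\kappa-3},\ M^{(\kappa-3)/2}\right\}.$$
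Let $U_q(z,r)$ be the law of the multiset of $z$ uniform elements of $\mathbb Z_q$, conditioned on having sum $r$.

**Lemma 1 (Mixing).** *Suppose $M\ge1$ cells independently sample from $U_q(z_m,r_m)$, with every $z_m\ge\kappa\ge4$. Their union is within $\sqrt{q/B(M,\kappa)}$ of $U_q(\sum z_m,\sum r_m)$.*

*Proof.* Write $B=B(M,\kappa)$. We may assume $M\ge2$ and $q\le B$. In both experiments, designate $z_m-\kappa$ elements for each $m$. These elements are independent and uniform, and conditioning on them reduces to the case $z_m=\kappa$.

List the union in random order. A uniform partition $\pi$ of the $M\kappa$ positions into $M$ labeled blocks of size $\kappa$ records the owners. Given $\pi$, the list is uniform on $q^{M\kappa-M}$ vectors. The reference list is uniform on $q^{M\kappa-1}$ vectors.

For an independent copy $\pi'$, form a bipartite multigraph with one edge per position, joining its two owners. Let $\Gamma$ be the number of components. The values outside a spanning forest determine the remaining values, so at most $q^{M\kappa-2M+\Gamma}$ vectors satisfy both sets of block sums. Hence the chi-squared divergence obeys $1+\chi^2\le\mathbb E q^{\Gamma-1}$.

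The number $q^\Gamma$ counts the vertex $q$-colorings that are constant on components. By regularity, color $i$ occurs the same number $m_i$ of times on both sides. Thus, in multinomial notation,
$$\mathbb Eq^\Gamma=\sum_{m_1+\dots+m_q=M}\binom M{\mathbf m}^2\Big/\binom{M\kappa}{\kappa\mathbf m}.$$
Vectors $\mathbf m$ with one nonzero entry contribute $q$. There are $\binom qs\binom{M-1}{s-1}$ vectors with $s\ge2$ nonzero entries. For each of these,
$$\binom M{\mathbf m}\ge\frac{M!}{(M-s+1)!}\ge\max\left\{\binom{M-1}{s-1},\ M^{(s-1)/2}\right\},$$
where the last bound uses $M!\ge M^{M/2}$. Concatenating arrangements gives
$$\binom{M\kappa}{\kappa\mathbf m}\ge\binom M{\mathbf m}^3\binom{M(\kappa-3)}{(\kappa-3)\mathbf m}.$$
The last factor is at least $\binom M{\mathbf m}^{\kappa-3}$. It is also a product of $s-1$ binomial coefficients, each at least $\binom{2\kappa-6}{\kappa-3}$. It is therefore at least $B^{s-1}$. Consequently,
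$$\chi^2\le\sum_{s\ge2}\frac{(q/B)^{s-1}}{s!}\le\frac qB.$$
Total variation is at most $\sqrt{\chi^2}$. □

**Lemma 2 (Composition).** *Fix the share counts in Algorithm 1, with every cell using at least $\kappa_i\ge4$ shares in layer $i$. The pool is within $\sum_i\sqrt{q_i/B(M,\kappa_i)}$ of a law determined by $T$ and the total share count of each layer.*

*Proof.* Reveal each layer's pooled shares, including zeros. The sum of the remainders before layer $i$ is determined by $T$ and the earlier pooled shares. Condition on all earlier private randomness and apply Lemma 1. Its reference law depends only on that sum and the layer's total share count. Couple the layers successively and add the errors. The number of final pieces is determined by $T$ and the pooled shares. □

For the signed row of Table 1, use one layer with $q=N+1$ and $\kappa=O(\tau+\log N/\log M)$ shares. The remainder is a multiple of $q$ in $[-\kappa q,0]$, so it can be sent as at most $\kappa$ copies of $-q$. The same proof applies.

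### A.3 Bounded share counts

**Lemma 3 (Bounded Poisson substitutes).** *There is a constant $C_0$ with the following property. Let $\lambda\ge2$, $0<\gamma,\varepsilon\le1/2$ and $\gamma^2\lambda\ge C_0\log(\lambda/\varepsilon)$. For each $\mu\ge\lambda$, there is an integer random variable $Z_\mu\in[(1-\gamma)\mu,(1+\gamma)\mu]$ such that every finite independent sum $\sum_iZ_{\mu_i}$ is within $\varepsilon$ of $\mathrm{Poi}(\sum_i\mu_i)$.*

*Proof.* Let $\Pi\sim\mathrm{Poi}(\mu)$, $m=\lfloor\mu\rfloor$ and $\mathcal E=\{|\Pi-\mu|>\gamma\mu\}$. Chernoff's bound and Cauchy–Schwarz give
$$\beta_\mu:=\mathbb E[|\Pi-m|^3;\mathcal E]\le C\mu^{3/2}e^{-\gamma^2\mu/6}.$$
Each of $m-1,m,m+1$ has Poisson probability at least $c\mu^{-1/2}$. For large $C_0$, these points lie in the permitted interval, and $\mu^2e^{-\gamma^2\mu/6}$ decreases for $\mu\ge\lambda$. We can therefore choose $C_0$ so that $\beta_\mu\le\min\{c\mu^{-1/2},\varepsilon/22\}$ for all $\mu\ge\lambda$.

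Let $\ell_{-1},\ell_0,\ell_1$ be the quadratic Lagrange polynomials at these three points. Delete the Poisson mass on $\mathcal E$, and add the signed mass $\mathbb E[\ell_r(\Pi);\mathcal E]$ at $m+r$. Each added mass has absolute value at most $\beta_\mu$, and $\sum_r\ell_r=1$. The result is thus a probability law, which defines $Z_\mu$.

If the third differences of $f:\mathbb Z\to\mathbb R$ are bounded by $\omega$, then $f(x)$ differs from its quadratic interpolant by at most $\omega|x-m|^3$. Hence
$$|\mathbb Ef(Z_\mu)-\mathbb Ef(\Pi)|\le\omega\beta_\mu.\tag{1}$$
The first difference of the $\mathrm{Poi}(\Lambda)$ mass function has $\ell_1$ norm $\mathbb E|\mathrm{Poi}(\Lambda)/\Lambda-1|\le\Lambda^{-1/2}$. Writing this law as a threefold convolution bounds the norm of its third difference by $(3/\Lambda)^{3/2}$.

Now use Lindeberg's method: test the sum against an indicator, and replace the summands by Poisson variables one at a time. At step $i\ge2$, those already replaced have total mean at least $i-1$. Equation 1 therefore applies with $\omega=(3/(i-1))^{3/2}$. At the first step it applies with $\omega=8$. The total error is at most
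$$\frac\varepsilon{22}\Big(8+\sum_{i\ge1}(3/i)^{3/2}\Big)<\varepsilon.\qquad\square$$

### A.4 Removing large pieces

Fix $0<\theta\le1/4$. The *removal stage* starts with $\rho=a-n$. For $s=2^{\lfloor\log R\rfloor}n,\dots,4n,2n$, it emits $\mathrm{Poi}(\theta\rho/s)$ pieces of size $s$ and subtracts their mass from $\rho$. It *aborts* if $\rho$ becomes negative, if the final $\rho$ exceeds $4nR^{1-\theta}$, or if it emits more than $8R^{1-\theta}$ pieces.

**Lemma 4 (Removal).** *The abort probability is at most $13\theta$.*

*Proof.* Put $\rho_0=a-n$. The steps with $s>\rho_0$ emit nothing, except with probability at most $\sum_{s>\rho_0}\theta\rho_0/s\le2\theta$. Condition on their emitting nothing. If $\rho_0<2n$, we are done.

Otherwise, $J=\lfloor\log(\rho_0/n)\rfloor$ steps remain, with sizes $s_i\in(2^{-i-1}\rho_0,2^{-i}\rho_0]$ for $0\le i<J$. Let $\rho_i$ be the remainder after $i$ of these steps. Then $W_i=\rho_i/(1-\theta)^i$, stopped on leaving $[0,2\rho_0]$, is a martingale. Before stopping, its next increment has conditional variance
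$$\frac{\theta\rho_is_i}{(1-\theta)^{2i+2}}\le\frac{2\theta\rho_0^2}{(1-\theta)^2}(2-2\theta)^{-i}.$$
These bounds sum to at most $11\theta\rho_0^2$. By Chebyshev's inequality, the exit probability is at most $11\theta$.

Suppose there is no exit. Then all remainders are nonnegative, and $\rho_J\le4n(2-2\theta)^J\le4nR^{1-\theta}$. Step $i$ emits at most $\rho_i/s_i\le4(2-2\theta)^i$ pieces, for a total of at most $8R^{1-\theta}$. □

### A.5 Security forces small pieces

For a real $h>0$, define two statistics of a multiset of pieces:
$$X=\sum_x\lfloor x/h\rfloor,\qquad Y=\sum_x\min\{1,x/h\}.$$
Both add under pooling. For a cell of size $a$,
$$a/h-X\le Y\le\min\{k,a/h\}.\tag{2}$$

The next proof plays two facts against each other. Hiding makes the generating functions of $X$ nearly geometric in the cell size. Positivity confines them to a space of small dimension.

**Lemma 5 (Small pieces).** *Consider a $\delta$-hiding scheme for $M\ge2$ cells. Let $L,j$ be integers with*
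$$2\le L\le R,\qquad 1\le j\le n/(8L),\qquad\delta\le(2200LM)^{-2Lj}.\tag{3}$$
*Set $h=n/j$. There is a size $b\in[(L-\frac14)n,Ln]$ at which every cell satisfies $\mathbb EY\ge(L-\frac74)j$.*

*Proof.* Put $D=Lj$ and $p=D+1$, so that $p\le2Lj\le n/4$. Define
$$a_t=n+t\lfloor(L-1)n/p\rfloor\quad(0\le t\le p),\qquad b=a_p.$$
Then $b$ is in the stated interval, and $X\in\{0,\dots,D\}$ at all these sizes. By Equation 2, it suffices to show $\mathbb EX<3j/2$ at size $b$. Suppose this fails for some cell, which we call cell 1.

*Near-geometric growth.* For $s\in[0,1/M]$, let $G_t(s)=\mathbb Ee^{sX}$ for cell 1 at size $a_t$. Let $H(s)$ be cell 2's transform at size $a_1$ divided by its transform at size $a_0$.

Compare the inputs $(a_{t+1},a_0,n,\dots,n)$ and $(a_t,a_1,n,\dots,n)$. On either pool, $e^{sX}\in[1,e^D]$. The pooled transforms factor over cells, and every factor is at least one. Dividing by the factors of cells $2,\dots,M$ at size $n$ gives
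$$|G_{t+1}-HG_t|\le\delta e^D.$$
Put $\eta=\delta(3e)^p$. Equation 3 gives $\eta\le1/(4M)\le1/8$. If $H(s)\ge3$, then $G_{t+1}(s)\ge eG_t(s)$ for all $t<p$, contradicting $G_p(s)\le e^D$. Thus $H<3$, and iteration yields
$$|G_t-H^tG_0|\le\eta\qquad(0\le t\le p).\tag{4}$$

*The range of $H$.* Jensen's inequality gives $G_p(1/M)\ge e^{3j/(2M)}$. Since $X\le j$ at size $n$, we have $1\le G_0(1/M)\le e^{j/M}$. By Equation 4,
$$H(1/M)^p\ge e^{j/(2M)}-\frac1{4M}\ge e^{j/(4M)}.$$
The function $H$ is continuous and $H(0)=1$. It therefore takes every value in $[1,1+w]$, where $w=1/(8LM)$.

*Rank.* The $D+2$ functions $G_0,\dots,G_p$ lie in the span of $1,e^s,\dots,e^{Ds}$. Choose a relation $\sum_tc_tG_t=0$ with $\max_t|c_t|=1$, and set $Q(z)=\sum_tc_tz^t$. Equation 4 and $G_0\ge1$ imply $|Q|\le(p+1)\eta$ on $[1,1+w]$.

Interpolate $Q$ at the points $1+iw/p$, for $0\le i\le p$. The coefficients of the $i$th Lagrange polynomial have absolute sum at most $3^p(p/w)^p/(i!(p-i)!)$. These bounds sum to at most $(6e/w)^p$. Consequently,
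$$1=\max_t|c_t|\le(p+1)\eta(6e/w)^p\le\delta(288e^2LM)^p<1,$$
by Equation 3. This is a contradiction. □

### A.6 Propagation to the largest size

Chaining total variation bounds from size $n$ to size $N$ would accumulate error of order $R\delta$. Instead, we rescale a Laplace transform at each doubling.

**Lemma 6 (Propagation).** *Consider a $\delta$-hiding scheme for $M\ge2$ cells, with $\delta\le1/64$. Suppose that, for some $h>0$ and some size $b\in[48n,N]$, every cell satisfies $\mathbb EY\ge b/(2h)$. Then*
$$k\ge\frac n{18h}R^{1-24\delta}.$$

*Proof.* Call $M'=2\lfloor M/2\rfloor$ cells active, and hold any remaining cell at size $n$. For $b_\ell=n+2^\ell(b-n)\le N$, let
$$\Psi_\ell(t)=-\sum_{m\text{ active}}\ln\mathbb Ee^{-tY_m},$$
with each active cell at size $b_\ell$. This function is concave and increases from zero to infinity. Define $t_\ell$ by $\Psi_\ell(t_\ell)=1/4$. The inequalities $-\ln x\ge1-x$ and $1-e^{-x}\ge x/2$ on $(0,1]$ show that $t_0\le h/(M'b)$.

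Starting with all active cells at $b_\ell$, move half to $b_{\ell+1}$ and half to $n$. The total is unchanged, so the new pool satisfies
$$\mathbb Ee^{-t_\ell Y}\le e^{-1/4}+\delta\le e^{-1/4+2\delta}.$$
The cells of size $n$ contribute at most $Mn/h$ to $Y$. Repeat with the halves exchanged, take logarithms and add. With $\epsilon_\ell=4Mt_\ell n/h$, this gives
$$\Psi_{\ell+1}(t_\ell)\ge\tfrac12(1-8\delta-\epsilon_\ell).$$
We have $\epsilon_0\le6n/b\le1/8$. Concavity and induction give
$$t_{\ell+1}\le\frac{t_\ell}{2(1-8\delta-\epsilon_\ell)}\le\tfrac23t_\ell,$$
so $\sum_\ell\epsilon_\ell\le3/8$. Using $1-x\ge e^{-2x}$ on $[0,1/4]$, we obtain
$$t_\ell^{-1}\ge e^{-3/4}\,2^{\ell(1-24\delta)}M'b/h.$$
Finally, $1/4=\Psi_\ell(t_\ell)\le M'kt_\ell$. The largest admissible $\ell$ satisfies $2^\ell\ge N/(2b)$. Hence $k\ge\frac b{18h}(N/b)^{1-24\delta}$, which implies the claim because $b\ge n$. □

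### A.7 Subset sums and expected cost

**Lemma 7 (Counting).**

*(i) A $\delta$-hiding scheme for $M\ge2$ cells satisfies $(eM)^k\ge(1-\delta)(n+1)$.*

*(ii) Suppose a splitter is $\delta$-hiding among inputs with at most two cells. For an integer $0\le w\le n$, the pool size $S$ of any such input with total $2n+w$ satisfies*
$$\Pr[S>\log(w+1)-2]\ge1-4\delta/3.$$

*(iii) Suppose a splitter hides an unrestricted number of cells, with $\delta<1$. Its expected number of pieces at size $a$ is $\nu a/n$ for a constant $\nu\ge1$. In particular, $k\ge\nu R$.*

*Proof.* (i) For each $a\in[n,2n]$, the input $(a,3n-a,n,\dots,n)$ makes $a$ a sum of at most $k$ pooled pieces. Fix one of these inputs. By hiding, each of the $n+1$ values is such a sum with probability at least $1-\delta$. A pool has at most $\sum_{i\le k}\binom{Mk}i\le(eM)^k$ such sums.

(ii) Compare with the inputs $(n+i,n+w-i)$, for $0\le i\le w$. The expected fraction of $n,\dots,n+w$ that are subset sums is at least $1-\delta$. This fraction is at most $1/4$ whenever $2^S\le(w+1)/4$.

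(iii) Compare $tn$ cells of size $a$ with $ta$ cells of size $n$. If their expected pool sizes differ, the law of large numbers makes their distance tend to one as $t\to\infty$. □

### A.8 Hidden number of cells

*Proof of Theorem 1.*

**Lower bounds in (a) and (b).** Let $\nu\ge1$ be as in Lemma 7(iii). Part (ii) of that lemma gives
$$\nu(2+w/n)\ge(1-4\delta/3)(\log(w+1)-2).$$
Taking $w=n$ and using $\nu\ge1$ shows that $\nu=\Omega(\log2n)$. In the regime of (b), taking $w=\lfloor n/\log n\rfloor$ gives $\nu\ge(\frac12-o(1))\log n$.

Apply Lemma 5 with $M=L=2$ and the largest $j$ allowed by Equation 3. Since $Y$ is at most the number of pieces, $2\nu\ge j/4$. If no $j$ is allowed, then $\min\{n,\log(1/\delta)\}=O(1)$. In both cases, $\nu=\Omega(\min\{n,\log(1/\delta)\})$. Combine these bounds with $k\ge\nu R$.

**Upper bound in (a).** Put $\lambda=C_1\log(n/\delta)$, for a large constant $C_1$. If $n\le4\lambda$, send ones. Otherwise, run one layer with $q=\lfloor n/(2\lambda)\rfloor$. Draw the share count $Z_{\lambda a/n}$ from Lemma 3, with $\gamma=1/2$ and $\varepsilon=\delta/4$.

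The layer consumes at most $3a/4$ mass, and the cost is at most $\frac32\lambda R+N/q\le6\lambda R$. Every cell uses at least $\lambda/2$ shares. The error in Lemma 2 is therefore at most $\sqrt{n2^{3-\lambda/2}}\le\delta/4$, for any number of cells.

The total share count is within $\delta/4$ of $\mathrm{Poi}(\lambda T/n)$. Substitute this Poisson variable in the reference law, with an arbitrary fixed output whenever the resulting experiment is undefined or overspends. The new reference law depends only on $T$ and is within $\delta/2$ of the pool.

**Upper bound in (b).** Fix $\gamma\in(0,1/2]$. Use two layers with
$$\lambda_1=\frac{1/2+\gamma}{1-\gamma}\log n,\quad q_1=\Big\lfloor\frac n{\log^2n}\Big\rfloor,\qquad\lambda_2=C_1\log\frac{\log n}\delta,\quad q_2=\Big\lfloor\frac n{4\lambda_2q_1}\Big\rfloor.$$
Draw the share counts $Z_{\lambda_ia/n}$ independently from Lemma 3, with relative widths $\gamma$ and $1/2$, and with $\varepsilon=\delta/8$. Its hypotheses hold for large $n$. We also have $\lambda_2=o(\log n)$ and $2\le q_2\le\log^2n$.

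The layers consume $o(a)$ and at most $3a/8$ mass, respectively. The first uses at least $\kappa=\lceil(\frac12+\gamma)\log n\rceil$ shares. Since $B(M,\kappa)\ge4^{\kappa-3}/(2\kappa)\ge n^{1+\gamma}$ for large $n$, its mixing error is at most $n^{-\gamma/2}\le\delta/8$. The second has mixing error at most $\sqrt{2^{3-\lambda_2/2}\log^2n}\le\delta/8$.

As before, the scheme is $\delta$-hiding. Its cost is at most $R((1+\gamma)\lambda_1+10\lambda_2)$. Let $n\to\infty$ and then $\gamma\to0$.

**Part (c).** The lower bound of Theorem 2 with $M=2$, proved independently below, gives $\Omega(R\min\{n,\log(1/\delta)\}+\log n)$. This suffices when $R<3$. For $R\ge3$, it remains to prove $k=\Omega(R\log2n)$.

Let $S_\ell$ be the number of pieces at size $3n2^\ell$, and define $t_\ell$ by $-\ln\mathbb Ee^{-t_\ell S_\ell}=1/4$. Put $z=\max\{1,\log(n+1)-2\}$. Lemma 7(ii) gives $\Pr[S_0\ge z]\ge1/2$, and hence $t_0\le1/z$.

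Comparing two equal cells with one cell of twice the size gives
$$\mathbb Ee^{-t_\ell S_{\ell+1}}\le e^{-1/2}+\delta\le e^{-1/2+2\delta}.$$
By concavity, $t_{\ell+1}\le t_\ell/(2(1-4\delta))$. At $\ell=\lfloor\log(R/3)\rfloor$, we have $(1-4\delta)^\ell\ge15/16$. Therefore $k\ge1/(4t_\ell)=\Omega(Rz)$. □

### A.9 Public number of cells

*Proof of Theorem 2.*

**Lower bound.** Lemma 7(i) supplies the term $\log n/\log M$. For the other term, take $L=49$ if $R\ge49$, and $L=2$ otherwise.

Suppose Equation 3 allows some $j\ge1$. The largest such $j$ is $\Omega(\min\{n,\tau\})$. If $R<49$, Lemma 5 gives $k\ge j/4$. If $R\ge49$, it supplies the hypothesis of Lemma 6 with $h=n/j$, so $k\ge jR^{1-24\delta}/18$.

If no $j$ is allowed, then $\min\{n,\tau\}=O(1)$. For $R<49$, use $k\ge1$. For $R\ge49$, apply Lemma 6 with $h=b=49n$, where $Y=1$ deterministically.

**Choice of layers.** Set $\kappa_i=48\lceil\tau\rceil2^{i-1}$. Let $u_0$ be the largest power of two not exceeding $\max\{1,n/(2\kappa_1)\}$. Define
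$$q_i=\min\{u_{i-1},\,2^{\lfloor\log M\rfloor\kappa_i/4}\},\qquad u_i=u_{i-1}/q_i,$$
stopping at the first $I\ge0$ with $u_I=1$. Run Algorithm 1 on these layers in the order $I,\dots,1$, using $\kappa_i$ shares in layer $i$.

Since $q_i\ge4$ for $i<I$, the layers consume at most $\sum_i\kappa_iu_{i-1}\le n$ mass. If $I\ge1$, then $\kappa_1\le n$. If $I\ge2$, then $q_{I-1}\le n$, so $\kappa_{I-1}\le8\log n/\log M$. Thus each cell uses $O(\min\{n,\tau\}+\log n/\log M)$ shares.

A cell of size $a$ has at most $a/u_0\le(a/n)\min\{n,4\kappa_1\}$ final pieces. Because $M^{-\tau}\le\delta/2$, the error in Lemma 2 is at most
$$\sum_iM^{3/4-\kappa_i/8}\le\sum_{i\ge1}M^{-5i\tau}\le\delta/16.$$

**Upper bound.** Each cell first runs the removal stage with $\theta=\delta/(32M)$. If it aborts, it discards those pieces and sends the single piece $a$. Otherwise, it applies the layers to the remaining mass $n+\rho\le5nR^{1-\theta}$. This gives the stated cost.

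For the reference law, run one removal process from $T-Mn$ without the two upper caps, and output a failure symbol if its remainder becomes negative. Otherwise, apply the reference law of Lemma 2 to the remaining total, including the reserved mass $Mn$.

Conditional on the past, the cells' draws at each scale are independent Poisson variables whose means are proportional to their remainders. Their sum can therefore be coupled with the reference draw until a cell aborts. By Lemma 4, the pool is within $13M\theta+\delta/16<\delta/2$ of the reference law.

Finally, $R^{-24\delta}\ge2^{-3/8}$ when $\delta\le1/(64\log R)$, which gives the last assertion. □

### A.10 Prototype vectors

*Proof of Corollary 1.* Apply Theorem 1 separately to each entity. The two multisets of pairs (entity, piece size) are within $K\delta$. Conditional on this multiset, the groups contain independent embeddings whose laws depend only on their entities. The pooled prototype/count upload is therefore produced by the same randomized map in both federations, and this map cannot increase total variation. □
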